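# A Fibonacci Law for Online Conversion with Nested Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online conversion when prices are random, so that the best a predictor can supply is an exact probabilistic forecast. A trader must buy one unit at prices that vary by a factor of at most $\theta$. The benchmark is the optimal online trader who has all of the forecaster's information. A forecast of depth 1 is the current conditional law of the price sequence. A forecast of depth $d+1$ is the conditional law of the sequence of depth-$d$ forecasts. We prove that the optimal ratio at depth $d$ is $\theta^{1/F_{d+3}}$ up to polylogarithmic factors, where $F_k$ is the $k$-th Fibonacci number. The exponents are thus $1/2,1/3,1/5,1/8,\dots$ If the trader must also be $\gamma$-robust to arbitrary forecasts, the optimal ratio becomes $\max\{\theta/\gamma,\theta^{1/F_{d+3}}\}$, again up to polylogarithmic factors. The results hold for both integral and fractional conversion.

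## 1 Introduction

In an online conversion problem, a trader exchanges one asset for another at rates that are revealed one at a time. We consider a trader who needs one unit of an asset by a deadline and wants to pay as little as possible. When prices vary by a factor of at most $\theta$, a fixed reservation price is $\sqrt\theta$-competitive [2]. Splitting the purchase or randomizing gains only a constant factor [3].

Learning-augmented algorithms use predictions to do better. They are judged by their *consistency*, the ratio under correct predictions, and their *robustness*, the ratio under arbitrary ones [4, 5]. Sun, Lee, Hajiesmaili, Wierman and Tsang [1] showed that, with a prediction of the best price, the Pareto frontier of consistency $\eta$ and robustness $\gamma$ for a single transaction is $\eta\gamma=\theta$. They state this for a seller, and inverting the exchange rate gives the same result for a buyer. Later work treats several units [6], small prediction errors [7, 8], random predictions [8], and a known distribution of the best price [9].

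A correct prediction in [1] names the best price in advance. In a random market nobody can do that. An ideal forecaster instead reports the true conditional law of the prices and revises it as news arrives. Even this omits something the trader needs. Waiting is safe if a price spike will be announced in time, and the law of the prices does not say whether it will be. So the trader also wants a forecast of the coming forecasts, then a forecast of those, and so on.

These nested forecasts are the prediction processes of Aldous [10] and Hoover and Keisler [11]. The first level is known not to determine the value of an optimal stopping problem [12]. Nested conditional expectations also drive the iterative stopping methods of [13, 14]. The closest quantitative result is due to Chen and Goldberg [15], who approximate the stopping value to within an additive $\theta/(k+1)$ using $k$ nested terms. At a fixed depth this does not improve the order $\sqrt\theta$, and it does not limit what other uses of the same forecasts can achieve. We ask: *How much is each level of forecasting worth to the trader?*

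**Contributions.** We determine the exponent of $\theta$ at every depth. Let $F_0=0$, $F_1=1$ and $F_{k+1}=F_k+F_{k-1}$. For fixed $d$ and $\gamma\in[\sqrt\theta,\theta]$, the best consistency of a $\gamma$-robust algorithm with forecasts of depth $d$ is
$$\max\{\theta/\gamma,\ \theta^{1/F_{d+3}}\}$$
up to polylogarithmic factors (Theorems 3.5 and 4.1). The frontier of [1] therefore survives in random markets down to the following floor.

| Depth $d$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Best consistency | $\theta^{1/2}$ | $\theta^{1/3}$ | $\theta^{1/5}$ | $\theta^{1/8}$ | $\theta^{1/13}$ | $\theta^{1/21}$ |

At depth 1, an explicit reservation price based on one scalar forecast attains $\eta\gamma=\theta$ exactly, for every $\eta\in[\theta^{1/3},\theta^{1/2}]$ (Proposition 3.1).

The upper bound has two parts. We first reduce an arbitrary market to a deterministic problem about $d+1$ nondecreasing functions, which we call clocks. We then solve that problem exactly, using an integral inequality whose constant is the square of the golden ratio.

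## 2 Problem statement and nested forecasts

**The conversion problem.** Prices $v_1,\dots,v_N$ arrive in order and are normalized to lie in $[1,\theta]$. The horizon $N$ is announced and arbitrary, and none of our bounds depends on it. At step $n$ the trader buys an amount $x_n\ge0$. These amounts must sum to 1, and the cost is $\sum_n v_nx_n$. The problem is *integral* (1-min-search) if $x_n\in\{0,1\}$ is required, and *fractional* otherwise.

**Markets.** A *market* consists of a finite probability space in which every outcome has positive probability, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ with $\mathcal F_0$ trivial, and adapted prices. Any dependence between prices is allowed. The filtration describes what the forecaster knows. The benchmark is
$$\mathrm{OPT}=\min_\tau \mathbb E[v_\tau],$$
where $\tau$ ranges over $\mathcal F$-stopping times with values in $\{1,\dots,N\}$. Fractional purchases cannot beat this value, because they are mixtures of stopping times.

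**Nested forecasts.** Put $\pi^0_n=v_n$. Let $\pi^{j+1}_n$ be the conditional law of the whole sequence $(\pi^j_1,\dots,\pi^j_N)$ given $\mathcal F_n$. Let $\mathcal G^j$ be the filtration generated by $\pi^j$, with $\mathcal G^j_0$ trivial. Since $\pi^{j+1}_n$ determines $\pi^j_n$, we have $\mathcal G^0\subseteq\mathcal G^1\subseteq\dots\subseteq\mathcal F$. By construction,
$$X\text{ is }\mathcal G^j_N\text{-measurable}\quad\Longrightarrow\quad\mathbb E[X\mid\mathcal F_n]\text{ is }\mathcal G^{j+1}_n\text{-measurable}.\tag{1}$$

A *depth-$d$ algorithm* receives at step $n$ the price $v_n$ and a message that is supposed to be $\pi^d_n$. It is not told the market.

- It is *$\eta$-consistent* if, in every market, its expected cost under truthful messages is at most $\eta\cdot\mathrm{OPT}$.
- It is *$\gamma$-robust* if, for all prices and all messages, its cost is at most $\gamma\min_nv_n$.

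Costs of randomized algorithms are averaged over their own coins. In a deterministic market $\mathrm{OPT}=\min_nv_n$, so these definitions extend the usual ones.

We write $X\lesssim Y$ if $X\le(2+\ln\theta)^{C}Y$ for a constant $C$ that depends only on $d$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

## 3 Robustness and consistency

### 3.1 Warmup

At depth 1, one number per step is enough. Fix $\eta$, and let
$$V=\min\{\theta/\eta^2,v_1,\dots,v_N\},\qquad P_n=\mathbb E[V\mid\mathcal F_n].$$
The trader computes $P_n$ from the message. It lies in $[1,\theta/\eta^2]$ whether or not the reported law is the true one.

**Proposition 3.1.** *Let $\theta^{1/3}\le\eta\le\theta^{1/2}$. Buy at the first step with $v_n\le\eta P_n$, or at step $N$ if there is none. This algorithm is $\eta$-consistent and $(\theta/\eta)$-robust.*

For $\eta=\sqrt\theta$ this is the classical reservation price. The proof, in Appendix A.1, uses Jamshidian's multiplicative dual bound [13].

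### 3.2 A sufficient condition

For general depth we reduce the design of an algorithm to a problem with no probability in it.

**Definition 3.2 (Clocks and schedules).** *Clocks* are nondecreasing Lipschitz functions $g_0,\dots,g_d$ on $[0,N]$ that vanish at 0. For $b>0$, a *$b$-schedule* is a sequence of times $0=t_{d+1}\le t_d\le\dots\le t_0=N$ such that
$$\sum_{i=j}^d g_i(t_i)\le b+\sum_{i=j}^d g_i(t_{j+1})\qquad(j=0,\dots,d).\tag{2}$$
A number $\kappa\ge2$ is *admissible for depth $d$* if a $b$-schedule exists whenever $\sum_ig_i(N)<(\kappa-1)b$.

Condition (2) describes a traveller who crosses $[0,N]$ in legs numbered $d,d-1,\dots,0$, where leg $j$ is $[t_{j+1},t_j]$. The traveller has an allowance, initially $b$. During leg $j$, clock $j$ may advance by at most the allowance. After the leg, the allowance grows by the amount that the clocks of index above $j$ advanced during it.

**Theorem 3.3.** *Let $\kappa$ be admissible for depth $d$, and let $\theta^{1/\kappa}\le\eta\le\sqrt\theta$. There is a deterministic integral depth-$d$ algorithm with robustness $\theta/\eta$ and consistency $\lesssim\eta$.*

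In the proof, clock $j$ is the extra log-wealth that a gambler gains from being allowed to bet on depth-$j$ forecasts. The total gain is limited by the price range. A schedule then yields a lower bound on $\mathrm{OPT}$, with each leg using up one level of forecasts. The details are in Appendix A.2.

### 3.3 The Fibonacci threshold

**Theorem 3.4.** *For every $d\ge0$, the number $F_{d+3}$ is admissible for depth $d$.*

To see where this number comes from, suppose the clocks run one after another, in the order $d,\dots,0$, by amounts $L_d,\dots,L_0$. The traveller can stay at time 0 until leg $j+1$, and use that leg to pass all clocks of index at least $j+2$. To stop the traveller in leg $j$, one therefore needs
$$L_j>b+\sum_{i\ge j+2}L_i.$$
The borderline values are $b,b,2b,3b,5b,\dots$, and they sum to $(F_{d+3}-1)b$. The difficulty is to show that interleaving the clocks cannot do better. Appendix A.3 proves this.

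Theorems 3.3 and 3.4, applied with $\eta=\max\{\theta/\gamma,\theta^{1/F_{d+3}}\}$, give our upper bound.

**Theorem 3.5.** *For every $d\ge0$ and $\gamma\in[\sqrt\theta,\theta]$, there is a deterministic integral depth-$d$ algorithm that is $\gamma$-robust and has consistency $\lesssim\max\{\theta/\gamma,\theta^{1/F_{d+3}}\}$.*

## 4 Pareto-optimal consistency-robustness trade-off

We now show that Theorem 3.5 is tight up to polylogarithmic factors, even for fractional and randomized algorithms.

**Theorem 4.1.** *Every depth-$d$ algorithm has consistency at least*
$$\frac{\theta^{1/F_{d+3}}}{4+2\log_2\theta}.$$
*If it is $\gamma$-robust, its consistency is also at least $\theta/(4\gamma)$.*

**Proof.** The second claim follows the idea of [1]. We may assume $p=\theta/(2\gamma)\ge1$. Take the deterministic market with prices $(p,1)$, and let $x$ be the expected amount bought at the first step. The second price could instead be $\theta$, so robustness requires $(1-x)\theta\le\gamma p$. Hence $x\ge1/2$, and the cost is at least $p/2$, while $\mathrm{OPT}=1$.

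For the first claim we attach a chain of warnings to a double-or-nothing price ladder, a standard example for prophet inequalities [16].

*The market.* Let $b=\lfloor\log_2\theta/F_{d+3}\rfloor$. We may assume $b\ge1$. For $0\le j\le d$ put
$$L_j=F_{d+1-j}\,b,\qquad a_j=\sum_{i>j}L_i=(F_{d+2-j}-1)b.$$
Thus $L_j=b+a_{j+1}$ for $j<d$. Number the steps $n=0,1,\dots,(F_{d+3}-1)b$.

There are $d+1$ independent alarms. Alarm $j$ rings at time $T_j$, where
$$\mathbb P(T_j=a_j+k)=2^{-k}\quad(1\le k\le L_j),\qquad\mathbb P(T_j=\infty)=2^{-L_j}.$$
The price is $2^{b+n}\le\theta$ for $n<T_0$, and it is 1 from time $T_0$ on. The forecaster hears all alarms and is told $T_d$ at step 0. When alarm $j\ge1$ rings, the forecaster is also told $T_{j-1}$.

*What the forecasts reveal.* Let $\mathcal H^j$ be the filtration generated by the ringing of alarms $0,\dots,j$ and the disclosures that these alarms make. We claim that $\pi^j$ is $\mathcal H^j$-adapted for $j\le d$. This is clear for $j=0$.

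An atom of $\mathcal F_n$ has the form $\bigcap_i\{T_i\in B_i\}$. Here $B_i$ is a single value if alarm $i$ has rung or its time has been disclosed, and $B_i=(n,\infty]$ otherwise. By independence, the conditional law of $(T_0,\dots,T_j)$ depends only on $B_0,\dots,B_j$. For $j<d$ these sets are $\mathcal H^{j+1}_n$-measurable. By induction $\pi^j$ is a function of $(T_0,\dots,T_j)$, so the claim follows for $j+1$.

*The algorithm's cost.* By the claim, the algorithm sees one fixed sequence of inputs until some alarm rings. Let $x_n$ be its expected purchases along that sequence. No alarm has rung by step $n$ with probability $2^{-n}$. The expected cost is therefore at least
$$\sum_nx_n2^{b+n}2^{-n}=2^b.$$

*The benchmark.* An informed trader can buy as soon as the price is 1 or some $T_j$ is disclosed to be infinite. If all alarms ring, this costs 1. Otherwise let $j$ be the largest index with $T_j=\infty$. The case $j=d$ contributes $2^{-b}2^b=1$ to the expected cost. A case $j<d$ contributes at most
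$$2^{-L_j}\,\mathbb E\big[2^{b+T_{j+1}};\,T_{j+1}<\infty\big]=2^{-L_j}2^{b+a_{j+1}}L_{j+1}=L_{j+1}.$$
Hence $\mathrm{OPT}\le2+\log_2\theta$. Since $2^b\ge\theta^{1/F_{d+3}}/2$, the theorem follows. ∎

The two bounds also quantify the phenomenon exhibited in [12].

**Corollary 4.2.** *If the sequence $\pi^d$ has the same law in two markets, the ratio of their optimal stopping costs is $\lesssim\theta^{1/F_{d+3}}$. The exponent is best possible.*

**Proof.** Take the algorithm of Theorem 3.5 with $\gamma=\theta$. It has the same expected cost in both markets, and this cost is at least each optimum. This gives the bound. For sharpness, take the market above and replace $\mathcal F$ by $\mathcal G^d$. By the tower property, $\pi^0,\dots,\pi^d$ are unchanged, while the optimum becomes at least $2^b$. ∎

## 5 Concluding remarks

Exact probabilistic forecasts leave a buyer a polynomial factor away from the informed optimum at every fixed depth. Each further level divides the exponent by roughly the golden ratio. Down to that floor, the trade-off with robustness is the one found in [1], up to polylogarithmic factors.

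Three questions remain. We have not determined the polylogarithmic factors, which matter when $d$ grows with $\theta$. For $d\ge2$ our algorithm comes from a minimax argument, and we do not have an efficient rule like that of Proposition 3.1. Finally, we have considered only exact and arbitrary forecasts, and not the effect of small errors.

## Appendix A: Technical Proofs

### A.1 Proof of Proposition 3.1

The reservation price always lies in $[\eta,\theta/\eta]$. If it is met, the cost is at most $\theta/\eta$. If it is never met, every price exceeds $\eta$. In both cases the ratio to the lowest price is at most $\theta/\eta$.

For consistency, let $W=V\min_n(v_n/P_n)$. Since $P_n\le v_n$, we have $W\ge V$. For an optimal stopping time $\tau$,
$$\mathbb E[W]\le\mathbb E[Vv_\tau/P_\tau]=\mathrm{OPT}.$$
Let $B$ be the event that the reservation price is met, and let $\sigma$ be the purchase time. Then
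$$\mathbb E[v_\sigma;B]\le\eta\,\mathbb E[P_\sigma;B]=\eta\,\mathbb E[V;B]\le\eta\,\mathbb E[W;B].$$
Outside $B$, every $n$ has $v_n>\eta P_n\ge\eta\ge\theta/\eta^2$. So $V=\theta/\eta^2$, and $\eta W>\theta\ge v_\sigma$. Adding the two cases gives $\mathbb E[v_\sigma]\le\eta\,\mathrm{OPT}$. ∎

### A.2 Proof of Theorem 3.3

Define inflated prices by $\bar v_n=v_n$ if $v_n\le\theta/\eta$, and $\bar v_n=\theta$ otherwise. We first treat a trader who knows the market but observes only $\mathcal G^d$.

**Lemma A.1.** *In every market, the minimum $S$ of $\mathbb E[\bar v_\sigma]$ over $\mathcal G^d$-stopping times $\sigma$ satisfies $S\lesssim\eta\,\mathrm{OPT}$.*

We use Ville's inequality: a nonnegative supermartingale that has value $x$ at a stopping time subsequently reaches $a$ with conditional probability at most $x/a$.

**Proof.** Since $\mathrm{OPT}\ge1$ and $S\le\theta$, we may assume that $S>\eta$ and that $\theta$ is large in terms of $d$. Put
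$$\Lambda=\ln\theta,\qquad\varepsilon=\Lambda^{-4},\qquad\delta=\ln(1/\varepsilon),\qquad\Delta=(d+1)(1+\delta).$$
Fix an optimal $\mathcal F$-stopping time $\tau$. We will define a probability measure $\mathbb Q$ and $O_d(\Lambda^3)$ *bad events*, each of $\mathbb Q$-probability at most $\varepsilon$. Some outcome avoids all of them, and one such outcome will suffice. Unmarked expectations and martingale properties refer to $\mathbb P$.

**Step 1: wealth processes.** Let $u_N=\bar v_N$ and $u_n=\min\{\bar v_n,\mathbb E[u_{n+1}\mid\mathcal G^d_n]\}$, so that $S=\mathbb E[u_1]$. Define the positive $\mathcal G^d$-martingale
$$M^{d+1}_n=\prod_{k=1}^n\frac{u_k}{\mathbb E[u_k\mid\mathcal G^d_{k-1}]}.$$
Since $u_k\le\mathbb E[u_{k+1}\mid\mathcal G^d_k]$, we have
$$S\,M^{d+1}_n\le u_n\le\bar v_n\le\theta\qquad(n\ge1).\tag{3}$$
Let $\mathbb Q$ have density $M^{d+1}_N$ with respect to $\mathbb P$.

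Put $M^0\equiv1$. For $1\le j\le d$ we use log-optimal betting, as in [17]. Among the $\mathcal G^j_n$-measurable $\xi\ge0$ with $\mathbb E[\xi\mid\mathcal F_{n-1}]\le1$, let $\xi^j_n$ maximize $\mathbb E_{\mathbb Q}[\ln\xi]$. The feasible set is compact and contains the constant 1, so a positive maximizer exists. Put $M^j_n=\xi^j_1\cdots\xi^j_n$. This is a $\mathcal G^j$-adapted $\mathcal F$-supermartingale.

If $\xi$ is feasible and $B\in\mathcal G^j_{n-1}$, then $\xi^j_n+h\mathbf 1_B(\xi-\xi^j_n)$ is feasible for $h\in[0,1]$. Differentiating at $h=0$ gives $\mathbb E_{\mathbb Q}[\xi/\xi^j_n\mid\mathcal G^j_{n-1}]\le1$. This proves (a) below, and Bayes' rule gives (b).

- **(a)** If $1\le j\le d$ and $X\ge0$ is a $\mathcal G^j$-adapted $\mathcal F$-supermartingale, then $X/M^j$ is a $(\mathbb Q,\mathcal G^j)$-supermartingale.
- **(b)** If $X\ge0$ is a $\mathcal G^d$-supermartingale, then $X/M^{d+1}$ is a $(\mathbb Q,\mathcal G^d)$-supermartingale.

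**Step 2: clocks.** For $0\le j\le d$ let $R^j=\ln(M^{j+1}/M^j)$. By (a) and (b), $e^{-R^j}$ is a $\mathbb Q$-supermartingale. For each integer $k\in[0,2\Lambda]$, declare it bad if $R^j$ reaches $[k,\infty)$ and later falls to $k-\delta$ or below. By Ville's inequality, this has $\mathbb Q$-probability at most $\varepsilon$.

Outside these events, the case $k=0$ gives $R^j>-\delta$. By (3), $\sum_jR^j\le\ln(\theta/S)$. So every $R^j$ and every $\ln M^j$ stays below $2\Lambda$. It follows that the running maximum $g_j(n)=\max_{m\le n}R^j_m$ exceeds $R^j_n$ by at most $1+\delta$. Thus
$$M^j_n\approx\exp\Big(\sum_{i<j}g_i(n)\Big)\quad(0\le j\le d+1),\qquad\sum_ig_i(N)\le\ln\frac\theta S+\Delta.\tag{4}$$

**Step 3: lower bounds on OPT.** For $0\le j\le d$ we construct a nonnegative, nondecreasing, $\mathcal G^j$-adapted process $(A^j_n)_{n=0}^N$ with
$$\mathbb E[A^j_{\tau-1}]\lesssim\mathrm{OPT}.\tag{5}$$
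One can think of $A^j_n$ as a charge for waiting beyond step $n$. Start with $A^0_n=\theta\,\mathbf 1\{n=N\}$, for which the left side of (5) is zero.

Let $\mathcal Z=\{e^i:i\in\mathbb Z,\ |i|\le2\Lambda\}$, and suppose $A^j$ is given. For $z\in\mathcal Z$ and $0\le s\le N$, call $t\in\{0,\dots,N\}$ a *witness for $(s,z)$ at level $j$* if
$$A^j_t\ge z\qquad\text{and}\qquad v_nM^j_t/M^j_n\ge z\ \text{ for all }s<n\le t.$$
Let $E_s=E_s(z)$ be the event that a witness exists. These events belong to $\mathcal G^j_N$ and increase with $s$.

On $E_{\tau-1}$, either $A^j_{\tau-1}\ge z$, or some $t\ge\tau$ has $M^j_t/M^j_\tau\ge z/v_\tau$. By the inequalities of Markov and Ville,
$$z\,\mathbb P(E_{\tau-1})\le\mathbb E[A^j_{\tau-1}]+\mathbb E[v_\tau]\lesssim\mathrm{OPT}.\tag{6}$$

*The case $j<d$.* For an integer $k\in[0,2\Lambda]$, let $\sigma_k$ be the first $n\ge0$ with $M^{j+1}_n\ge e^k$, or $\infty$ if there is none. Define disjoint events
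$$D_s=\big(\{\sigma_k=s\}\cap E_s\big)\cup\big(\{\sigma_k<s\}\cap(E_s\setminus E_{s-1})\big),$$
and put
$$A^{z,k}_n=z\sum_{s\le n}\mathbb P(D_s\mid\mathcal F_s),\qquad A^{j+1}=\sum_{z,k}A^{z,k}.$$
By (1), $\mathbb P(D_s\mid\mathcal F_n)$ is $\mathcal G^{j+1}_n$-measurable for $n\ge s$. So $A^{j+1}$ is $\mathcal G^{j+1}$-adapted. Also
$$\mathbb E[A^{z,k}_{\tau-1}]=z\sum_s\mathbb P(D_s,\ \tau>s)\le z\,\mathbb P(E_{\tau-1}).$$
There are $O(\Lambda^2)$ pairs $(z,k)$, so (6) gives (5) for $j+1$.

Next we bound $A^{j+1}$ from below. For $w\in\mathcal Z$, consider a gambler who has cash $w$ and buys the claims $z\mathbf 1_{D_s}$ at their fair prices for as long as the cash lasts. The gambler's wealth is
$$X_n=w+z\sum_{s\le n}\mathbf 1\{A^{z,k}_s\le w\}\big(\mathbb P(D_s\mid\mathcal F_n)-\mathbb P(D_s\mid\mathcal F_s)\big).$$
This is a nonnegative $\mathcal G^{j+1}$-adapted $\mathcal F$-martingale, and it equals $w$ at time $\sigma_k$. For each $(j,z,k,w)$, declare it bad if
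$$X_t/M^{j+1}_t\ge we^{-k}/\varepsilon\quad\text{for some }t\ge\sigma_k.$$
By (a), this has $\mathbb Q$-probability at most $\varepsilon$.

Consider an outcome outside the bad events at which some $t\ge s$ is a witness for $(s,z)$. Take $k=\max\{0,\lfloor\ln M^{j+1}_s\rfloor\}$, so that $\sigma_k\le s$ and $e^{k+1}>M^{j+1}_s$. Being a witness is known at time $t$. Hence
$$\sum_{s'\le s}\mathbb P(D_{s'}\mid\mathcal F_t)=\mathbb P(E_s\mid\mathcal F_t)=1.$$
If $A^{j+1}_s\le w$, it follows that $X_t\ge z$, and so $z/M^{j+1}_t<we^{-k}/\varepsilon$. We conclude that
$$A^{j+1}_s>w\quad\text{for every }w\in\mathcal Z\text{ with }w\le\frac{\varepsilon z}{e}\cdot\frac{M^{j+1}_s}{M^{j+1}_t}.\tag{7}$$

*The case $j=d$.* For each $z$ with $\mathbb P(E_0)>0$, declare it bad if $\mathbb P(E_0\mid\mathcal G^d_t)/M^{d+1}_t\ge\mathbb P(E_0)/\varepsilon$ for some $t$. By (b), this has $\mathbb Q$-probability at most $\varepsilon$. Suppose $t$ is a witness for $(0,z)$ at an outcome outside the bad events. Then $\mathbb P(E_0)\ge\varepsilon/M^{d+1}_t$. Since $E_0\subseteq E_{\tau-1}$, (6) gives
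$$\mathrm{OPT}\gtrsim z/M^{d+1}_t.\tag{8}$$

**Step 4: following a schedule.** Fix an outcome outside all bad events, and interpolate its clocks linearly. Put $b=\ln\eta+\Delta$. Since $S>\eta$ and $\theta\le\eta^\kappa$, (4) gives $\sum_ig_i(N)<(\kappa-1)b$. Take a $b$-schedule $(t_j)$, and for $0\le j\le d+1$ set
$$n_j=\lfloor t_j\rfloor,\qquad z_j=S\exp\Big(-b+\sum_{i=j}^dg_i(n_i)+\sum_{i<j}g_i(n_j)\Big).$$
By (4),
$$e^{-\Delta}\le z_j\le\frac\theta\eta,\qquad z_{j+1}\approx z_j\,\frac{M^{j+1}_{n_{j+1}}}{M^{j+1}_{n_j}},\qquad z_{d+1}=Se^{-b}.\tag{9}$$
In particular, for large $\theta$, all numbers used below lie within the range of the grid $\mathcal Z$.

If $n_{j+1}<n\le n_j$, then $n>t_{j+1}$. So (3), (4) and (2) give
$$\bar v_n\frac{M^j_{n_j}}{M^j_n}\gtrsim S\exp\Big(\sum_{i=j}^dg_i(t_{j+1})+\sum_{i<j}g_i(n_j)\Big)\ge z_j.$$
We also have $v_nM^j_{n_j}/M^j_n\gtrsim z_j$. Indeed, if $v_n\ne\bar v_n$, then $v_n>\theta/\eta\ge z_j$, and $M^j_{n_j}/M^j_n\gtrsim1$ by (4).

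We now show by induction that $A^j_{n_j}\gtrsim z_j$ for $j\le d$. For $j=0$ this holds because $A^0_N=\theta$. Suppose it holds for $j$. By the preceding paragraph, $n_j$ is a witness at level $j$ for $(n_{j+1},z)$, for some $z\in\mathcal Z$ with $z\approx z_j$. For $j<d$, (7) and (9) give $A^{j+1}_{n_{j+1}}\gtrsim z_{j+1}$. For $j=d$, (8) and (9) give
$$\mathrm{OPT}\gtrsim z_{d+1}\approx S/\eta.\qquad∎$$

**Removing knowledge of the market.** Write the lemma as $S\le C\eta\,\mathrm{OPT}$ with $C\lesssim1$, and fix $N$. A fractional policy assigns a number in $[0,1]$ to each history of prices and messages, with sum 1 along every complete history. The policies form a convex set that is compact in the product topology. For a market $m$, let
$$f_m(x)=\mathbb E\Big[\sum_n\bar v_nx_n\Big]-C\eta\,\mathrm{OPT}_m.$$
This function is affine and depends on finitely many coordinates of $x$.

Suppose no policy has $f_m\le0$ for all $m$. By compactness, finitely many markets already rule out every policy. The minimax theorem then gives probabilities $p_m$ with $\sum_mp_mf_m(x)>0$ for every $x$.

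Form a market that draws $m$ from $p$ and reveals it to the forecaster at step 1. Its forecasts are those of the drawn market, and its optimum is $\sum_mp_m\mathrm{OPT}_m$. Lemma A.1 supplies a policy with $\sum_mp_mf_m\le0$, a contradiction. So one fractional policy $x$ works in all markets.

**Rounding and robustness.** Divide $[1,\theta]$ into $K=1+\lfloor\log_2\theta\rfloor$ dyadic classes, and simulate $x$. Let $\sigma$ be the first step $n$ at which the total amount it has bought at inflated prices in the class of $\bar v_n$ is at least $1/K$. Such a step exists, and
$$\bar v_\sigma\le2K\sum_n\bar v_nx_n.$$
Our algorithm buys at the first step $n$ at which one of the following holds:

1. $v_n\le\eta$;
2. $n=\sigma$ and $v_n\le\theta/\eta$;
3. $n=N$.

If neither of the first two conditions ever holds, then $\bar v_\sigma=\theta$. So the cost is always at most $\eta+\bar v_\sigma$, and the consistency is at most $(1+2KC)\eta$.

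Under arbitrary messages, the algorithm either pays at most $\theta/\eta$ or sees only prices above $\eta$. It is therefore $(\theta/\eta)$-robust. ∎

### A.3 Proof of Theorem 3.4

Scale so that $b=1$, and assume there is no schedule. We show that
$$T:=1+\sum_{i=0}^dg_i(N)\ge F_{d+3}.$$
For a function $f$, write $f(s,t)=f(t)-f(s)$. Let $\varphi=(1+\sqrt5)/2$.

**Allowance profiles.** Extend the clocks by zero to $[-1,0]$. Add a clock $g_{d+1}(t)=\min\{t+1,1\}$, which accounts for the initial allowance. Stage $m=1,\dots,d+1$ corresponds to leg $j=d+1-m$. Put
$$y_m=g_j,\qquad x_m=\sum_{i=j+1}^{d+1}g_i,\qquad\text{so that}\quad x_{m+1}=x_m+y_m.$$
Let $b_1(t)=t+1$ on $D_1=[-1,0]$, and define
$$b_{m+1}(t)=\max\{b_m(s)+x_m(s,t):\ s\in D_m,\ s\le t,\ y_m(s,t)\le b_m(s)\}.\tag{10}$$
The domain $D_{m+1}$ consists of those $t\le N$ for which some $s$ qualifies. By induction, the $D_m$ are nested compact intervals starting at $-1$, and each $b_m$ is upper semicontinuous. Hence the maxima are attained. Also $b_{m+1}\ge b_m$ on $D_m$, and $b_m(-1)=0$.

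Suppose $N\in D_{d+2}$. Tracing maximizers backwards gives times $t_{d+1}\le\dots\le t_0=N$ with $t_{d+1}\le0$ and
$$g_j(t_{j+1},t_j)\le g_{d+1}(t_{j+1})+\sum_{i=j+1}^dg_i(t_i,t_{j+1}).$$
Replacing negative times by 0 yields a schedule, contrary to our assumption. Therefore $N\notin D_{d+2}$, which implies
$$y_m(s,N)>b_m(s)\qquad(s\in D_m).\tag{11}$$

We also have
$$b_m(t)\le b_m(s)+x_m(s,t)\qquad(s\le t\text{ in }D_m).\tag{12}$$
This is clear for $m=1$. For the induction, let $u$ attain the maximum defining $b_{m+1}(t)$. If $u\le s$, then $u$ also qualifies for $b_{m+1}(s)$. If $u>s$, then $b_m(u)\le b_{m+1}(s)+x_m(s,u)$. Both cases give $b_{m+1}(t)\le b_{m+1}(s)+x_m(s,t)$, which suffices.

**The area under a profile.** Let $I_m=\int_{D_m}b_m\,dx_m$. Fix $m\le d$, write $x=x_m$ and $y=y_m$, and let $D_{m+1}=[-1,t^*]$. On this interval define
$$\ell(t)=\max\{y(s)+b_m(s):s\in D_m,\ s\le t\},\qquad r=\ell-y,\qquad R_m=\int r\,dy.$$
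Thus $r(t)$ is the largest unused allowance with which the traveller can be at time $t$ during stage $m$.

We have $r\ge0$, and $r\ge b_m$ on $D_m$. By (12), $0\le\ell(s,t)\le x(s,t)+y(s,t)$. So $r$ is Lipschitz, with $-y'\le r'\le x'$ almost everywhere. Finally $r(-1)=0$, and $r(t^*)=0$ because $t^*<N$.

**Lemma A.2.** *We have $I_{m+1}\ge2I_m+R_m$ and $I_{m+1}\ge\varphi^2I_m$.*

**Proof.** Write $R=R_m$ and $J=\int r\,dx\ge I_m$. Define the nonnegative measure $d\mu=dx-(r')^+dt$. Since $\int r\,dr=0$, we have $\int r\,(r')^+dt=\int r\,(r')^-dt\le R$. Hence
$$\int r\,d\ell=R,\qquad\int r\,d\mu\ge J-R.\tag{13}$$

Associate with time $t$ the interval $U_t=[y(t),\ell(t)]$, which has length $r(t)$. Suppose $s\le t$ and $U_s$ meets $U_t$, that is, $y(t)\le\ell(s)$. A time that attains $\ell(s)$ then qualifies in (10), and its allowance is at least $r(s)$. Therefore
$$b_{m+1}(t)\ge r(s)+x(s,t)\ge r(t)+\mu([s,t]).\tag{14}$$

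For $0\le z\le y(t^*)$, the set $W_z=\{t:z\in U_t\}$ is an interval $[\alpha_z,\beta_z]$ with $\ell(\alpha_z)=z=y(\beta_z)$. By a change of variables, (14), (13) and Fubini's theorem,
$$\int b_{m+1}\,dy=\int b_{m+1}(\beta_z)\,dz\ge\int\big(r(\alpha_z)+x(\alpha_z,\beta_z)\big)\,dz=R+J.\tag{15}$$

Next let $\Pi$ be the $\mu\otimes\mu$ measure of the set of pairs $(s,t)$ for which $U_s$ meets $U_t$. Apply (14) with the earliest possible $s$, and use $dx\ge d\mu$. This gives
$$\int b_{m+1}\,dx\ge J+\Pi/2.\tag{16}$$
Adding (15) and (16) gives $I_{m+1}\ge2J+R+\Pi/2$, which proves the first claim.

To bound $\Pi$, put
$$h(z)=r(\alpha_z)+r(\beta_z)=\ell(\beta_z)-y(\alpha_z).$$
Then $\int h\,dz=2R$, and $h\ge r(t)$ on $U_t$. So $\int_{U_s\cap U_t}dz/(h+\epsilon)\le1$ for every $\epsilon>0$. Integrating over the pairs $(s,t)$ gives, for any $\nu\ge0$,
$$\Pi\ge\int\frac{\mu(W_z)^2}{h(z)+\epsilon}\,dz\ge\int\big(2\nu\,\mu(W_z)-\nu^2(h(z)+\epsilon)\big)\,dz.$$
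Here $\int\mu(W_z)\,dz=\int r\,d\mu$. Letting $\epsilon\to0$ and using (13),
$$\Pi/2\ge\nu J-(\nu+\nu^2)R.$$
Choose $\nu=1/\varphi$, so that $\nu+\nu^2=1$. Then $I_{m+1}\ge(2+1/\varphi)J=\varphi^2J$. ∎

The last area controls the total length. Let $H=\max b_{d+1}$ and $X=x_{d+1}(N)$. By (12), $b_{d+1}(t)\le x_{d+1}(t)$, so $I_{d+1}\le HX-H^2/2$. By (11), $T\ge X+H$. Consequently
$$T^2-6I_{d+1}\ge(X-2H)^2\ge0.\tag{17}$$
This already gives growth at the rate $\varphi^d$. To obtain the exact value, we show that either the allowances reach the Fibonacci numbers, or some stage creates extra area.

**Regular stages.** Write $A=F_{m-1}$ and $B=F_m$. Call stage $m$ *regular* if there is an interval $[s,t]\subseteq D_m$ on which $b_m\ge A$, and one of the following holds:

- **(I)** $b_m(t)\ge B$ and $x_m(s,t)\ge B$;
- **(II)** $b_m(s)\ge B$ and $x_m(s,t)\ge A$.

**Lemma A.3.** *If stage $m\le d$ is regular, then stage $m+1$ is regular or $R_m\ge A^2+B^2/2$.*

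**Proof.** Recall that $r$ falls no faster than $y$ rises, and that $r$ ends at zero. Hence $\int_t^{t^*}r\,dy\ge r(t)^2/2$.

*Case (I).* If $y(s,t)>A$, the interval $[s,t]$ contributes at least $A^2$ to $R_m$. Later times contribute at least $B^2/2$.

Otherwise (10) gives $b_{m+1}(t)\ge A+B$. By (11) there is $t'\ge t$ with $y(t,t')=B$. On $[t,t']$ we have $b_{m+1}\ge B$, and $x_{m+1}(t,t')\ge B$. This is (II) for stage $m+1$.

*Case (II).* If $y(s,t)>B$, use $r(u)\ge\max\{A,B-y(s,u)\}$ on $[s,t]$. This gives
$$R_m\ge AB+\tfrac12(B-A)^2+\tfrac12A^2=A^2+\tfrac12B^2.$$

Otherwise (11) gives $t'\ge t$ with $y(s,t')=B$. On $[s,t']$ we have $b_{m+1}\ge B$. Both $b_{m+1}(t')$ and $x_{m+1}(s,t')$ are at least $A+B$. This is (I) for stage $m+1$. ∎

**Conclusion.** If stages $1,\dots,d+1$ are all regular, (11) gives $y_m(N)\ge F_m$ for each $m$. Hence
$$T\ge1+F_1+\dots+F_{d+1}=F_{d+3}.$$

Otherwise let $m+1$ be the first stage that is not regular. Stage 1 satisfies (I) on $[-1,0]$, where $y_1$ vanishes. By the proof of Lemma A.3, stage 2 is regular as well. So $2\le m\le d$.

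We have $I_1=1/2$ and $R_1\ge1/2$. Lemma A.2 gives $I_2\ge3/2$ and then $I_m\ge\frac32\varphi^{2(m-2)}$. By Lemmas A.2 and A.3,
$$I_{m+1}\ge c_m\varphi^{2(m-2)},\qquad\text{where}\quad c_m=3+\frac{F_{m-1}^2+F_m^2/2}{\varphi^{2(m-2)}}.$$
Applying Lemma A.2 to the remaining stages, and then (17), we obtain
$$T\ge\sqrt{6c_m}\;\varphi^{d-2}.$$

Now $c_2=4.5$ and $c_3=3+3\varphi^{-2}>4.14$. For $m\ge4$ we use $F_k\ge3\varphi^{k-4}$, which holds for $k=3,4$ and hence for all $k\ge3$. It gives
$$c_m\ge3+9\varphi^{-6}+4.5\,\varphi^{-4}>4.15.$$

If $d=2$, then $m=2$ and $T\ge\sqrt{27}>F_5$. If $d\ge3$, then $T>4.98\,\varphi^{d-2}$. This bound exceeds $F_6=8$ for $d=3$ and $F_7=13$ for $d=4$. It satisfies the Fibonacci recurrence, so it exceeds $F_{d+3}$ for every $d\ge3$. In all cases $T\ge F_{d+3}$. ∎
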